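\documentclass[preprint,times]{elsarticle}
\usepackage{amsmath,amssymb,bm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newdefinition{asm}{Assumption}
\newproof{pf}{Proof}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A recursively feasible Sequential Convex Programming procedure with $O(\epsilon^{-4/3})$ iterations for smooth non-convex problems with uniformly independent constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recursively feasible sequential convex programming (SCP) procedure is shown to reach an $\epsilon$-approximate Karush-Kuhn-Tucker point of a problem with non-convex cost and non-convex constraints in $O(\epsilon^{-4/3})$ iterations.
It is assumed that the cost is bounded below, that the first four derivatives are bounded, that the gradients of the nearly active constraints are uniformly independent, and that a strictly admissible initial guess is given.
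With linear equality constraints, an iteration takes a number of arithmetic operations that is polynomial in the problem size and logarithmic in $1/\epsilon$. Nonlinear equality constraints are covered if one well-conditioned system of equations is solved exactly per iteration.
The procedure applies a new third-order inner-convex approximation to a barrier function, in coordinates that straighten the constraints.
Some departure from the classical inner-convex SCP is proven to be necessary: on a planar problem with one non-convex constraint, it needs $\Omega(\epsilon^{-2})$ iterations however its approximations are chosen.
When the only constraints are linear equalities no departure is needed, and the iteration bound is optimal among dimension-independent methods based on derivative evaluations.
\end{abstract}

\maketitle

\section{Introduction}
An autonomous vehicle has a limited time to plan its trajectory, and it must hold a safe plan whenever that time runs out. Two guarantees are therefore wanted from an onboard optimizer: admissible iterates, and a bound on the work needed to reach a given accuracy. For convex problems, interior-point methods supply both \cite{NN}.

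For non-convex problems, the first guarantee is obtained by sequential convex programming (SCP) with inner-convex approximations, an idea due to Marks and Wright \cite{MW}. Virgili-Llop and Romano \cite{VR} showed that such approximations can be formed cheaply from Taylor expansions of any order, and ran the resulting SCP on embedded computers. Their discussion of the rate of convergence is local. It leaves open whether high-order terms can reduce the total work of a recursively feasible procedure.

That work is commonly measured against the tolerance $\epsilon$ on the optimality conditions. Without constraints, gradient descent takes $O(\epsilon^{-2})$ iterations and cubic regularization takes $O(\epsilon^{-3/2})$ \cite{NP}. Third-order models lower the count to $O(\epsilon^{-4/3})$ \cite{Birgin17}, but their subproblems are non-convex. Hinder \cite{Hinder} attained this exponent with polynomial work per iteration, using a randomized cutting plane method.

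Less is known under non-convex constraints. Feasible first-order methods take $O(\epsilon^{-2})$ iterations when their multipliers are bounded \cite{Boob}. A barrier method finds Fritz John points in $O(\epsilon^{-7/4})$ iterations without a constraint qualification \cite{HY}. Under regularity assumptions, second-order models give $O(\epsilon^{-3/2})$ \cite{ABBC,NabouNecoara}. Smaller exponents count evaluations and leave a non-convex subproblem to be solved \cite{Birgin16,NabouNecoara}. We know of no published exponent below $3/2$ for non-convex constraints that includes the cost of the subproblems.

\subsection{Contributions}
The main result, Theorem~\ref{th:main}, lowers this exponent to $4/3$ while keeping every iterate admissible. It requires a cost bounded below, four bounded derivatives, a uniform linear independence condition, and a strictly admissible initial guess. The work per iteration is polynomial when the equality constraints are linear, which is the problem class of \cite{VR}. Nonlinear equalities, such as nonlinear dynamics, add one exact solution of a regular system of equations. The quantity that descends is a barrier function that bounds the cost from above.

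The tool behind this result is a new inner-convex approximation, Theorem~\ref{th:step}. It is a convex quadratic swept along a segment, and the segment is found by logarithmically many Newton steps on the logarithm of a Taylor cubic. With only linear equality constraints, it gives an SCP of exactly the Marks-Wright form with $O(\epsilon^{-4/3})$ iterations (Corollary~\ref{cor:linear}). The construction is deterministic. Up to logarithms it takes $n^3$ operations in $n$ variables, against $n^4$ for the third-order method in \cite{Hinder}.

We also prove that the Marks-Wright form cannot be kept in general. Under the assumptions of the main result, a single non-convex constraint can force every SCP of that form to take $\Omega(\epsilon^{-2})$ iterations (Theorem~\ref{th:lower}). Neither higher Taylor orders nor unlimited computation help.

\subsection{Organization of the paper}
Section~\ref{sec:problem} states the problem and the assumptions. Section~\ref{sec:scp} recalls the inner-convex SCP and proves the lower bound. Existing uses of third-order terms are reviewed in Section~\ref{sec:approaches}, and the new approximation is constructed in Section~\ref{sec:swept}. Section~\ref{sec:main} contains the main result. Its assumptions are examined for a vehicle trajectory problem in Section~\ref{sec:application}.

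\section{Non-convex programming problems with uniformly independent constraints}
\label{sec:problem}
The problems considered have the following form, with $x\in\mathbb{R}^n$.

\textbf{Problem $P$. Non-convex programming problem}
\begin{align*}
\text{minimize: } & f_0(x)\\
\text{subject to: } & f_i(x)\le 0, && \text{for } i=1\ldots p \tag{$P$}\\
& h_i(x)=0, && \text{for } i=1\ldots q
\end{align*}
The admissible set is denoted by $\mathcal{D}_P$. The number $z_i=-f_i(x)$ is the \emph{slack} of the $i$-th inequality, and an admissible point is \emph{strictly admissible} if all its slacks are positive.

An admissible point is an \emph{$\epsilon$-KKT point} if there are multipliers $\nu\ge0$ and $\lambda$ such that
\begin{equation}
\Big\lVert\nabla f_0(x)+\sum_{i=1}^p\nu_i\nabla f_i(x)+\sum_{i=1}^q\lambda_i\nabla h_i(x)\Big\rVert\le\epsilon,
\qquad \nu_i z_i\le\epsilon\quad\text{for } i=1\ldots p.
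\label{eq:kkt}
\end{equation}
Vectors carry the Euclidean norm and derivatives $D^j$ carry the induced multilinear norm. The Frobenius norm is $\norm{\cdot}_F$, and $\mathcal{B}_t$ is the closed ball of radius $t$ around the origin.

The assumptions involve two known constants, $L\ge1$ and $0<\delta\le1$.

\begin{asm}\label{as:smooth}
The map $F=(f_0,\ldots,f_p,h)$ is of class $\mathcal{C}^4$, and $\norm{D^jF}\le L$ for $j=1\ldots4$ at all points within distance $\delta$ of $\mathcal{D}_P$. The cost is bounded below on $\mathcal{D}_P$.
\end{asm}

\begin{asm}\label{as:licq}
For $x\in\mathcal{D}_P$, let $I(x)=\{i\ge1: z_i\le\delta\}$. The matrix whose rows are the gradients at $x$ of the $f_i$ with $i\in I(x)$ and of all the $h_i$ has full row rank, and its singular values are at least $\delta$.
\end{asm}

The iterates are denoted by $x_{(k)}$. We write $\Delta=f_0(x_{(0)})-\inf_{\mathcal{D}_P}f_0$ and $N=n+p+q$. Work is counted in real arithmetic operations, square roots included, and evaluations of the problem functions are counted separately.

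\section{SCP with inner-convex approximations}
\label{sec:scp}
An inner-convex approximation of $f$ around $x_e$ is a convex function $f_{\mathrm{cvx}}$ with
\begin{equation}
f_{\mathrm{cvx}}\ge f,\qquad f_{\mathrm{cvx}}(x_e)=f(x_e),\qquad \nabla f_{\mathrm{cvx}}(x_e)=\nabla f(x_e).
\label{eq:inner}
\end{equation}
For affine $h$, an \emph{inner-convex SCP} replaces $f_0,\ldots,f_p$ by such approximations around $x_{(k-1)}$. It takes for $x_{(k)}$ a solution of the resulting convex program \cite{MW,VR}.

Suppose that $x_{(k-1)}$ is admissible. Both iterates then satisfy the convexified constraints, and the convexified cost is no larger at $x_{(k)}$ than at $x_{(k-1)}$. By convexity, every $x$ on the segment between them satisfies
\begin{equation}
x\in\mathcal{D}_P,\qquad f_0(x)\le f_0(x_{(k-1)}),\qquad \nabla f_0(x_{(k-1)})^T(x-x_{(k-1)})\le0.
\label{eq:segment}
\end{equation}
These properties alone limit the speed of the procedure.

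\begin{thm}\label{th:lower}
For each $0<\epsilon\le1/300$ there is a problem $P$ with $n=2$, $p=1$, $q=0$ that meets Assumptions~\ref{as:smooth} and~\ref{as:licq} with $L=3$, $\delta=1$, and an initial guess with slack $1/100$ and $\Delta\le1/50$, from which every inner-convex SCP needs at least $3\lfloor 1/(600\pi\epsilon)\rfloor^2$ iterations to reach an $\epsilon$-KKT point.
\end{thm}

\begin{pf}
Write $x=(u,v)$, put $a=1/100$ and $\alpha=300\epsilon\le1$, and take
\begin{equation}
f_0=v-\sin u-a\sin(\alpha u),\qquad f_1=\sin u-v,\qquad x_{(0)}=(0,a).
\end{equation}
The derivative bounds are immediate, $\norm{\nabla f_1}\ge1$, and $f_0\ge-a$ on $\mathcal{D}_P$.

The vector $(1,\cos u)$ is orthogonal to $\nabla f_1$. Projecting on it shows that the gradient residual in Eq.~\eqref{eq:kkt} is at least $3\epsilon\lvert\cos(\alpha u)\rvert/\sqrt2$. This exceeds $\epsilon$ when $\lvert u\rvert\le1/\alpha$. Let $u_j=3\pi/2+2\pi j$ for $j\in\mathbb{Z}$. The polygon through the iterates must then cross at least $J=\lfloor1/(2\pi\alpha)\rfloor$ of the strips $\lvert u-u_j\rvert\le1/4$.

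By Eq.~\eqref{eq:segment}, the slack $z=v-\sin u$ stays in $[0,2a]$ on the whole polygon. We claim that a step meeting the $j$-th strip stays in $\lvert u-u_j\rvert\le1$. Otherwise it covers an interval $[\bar u-3/8,\bar u+3/8]$ with $\bar u=u_j\pm5/8$. As $v$ is affine in $u$ along that step,
\[
\lvert z(\bar u+\tfrac38)-2z(\bar u)+z(\bar u-\tfrac38)\rvert=2\cos\tfrac58\,(1-\cos\tfrac38)>0.1>4a,
\]
which is impossible.

For $\lvert u-u_j\rvert\le1$ the only nonzero second derivative of the cost is $\partial_u^2f_0\le-\cos1+a\le-1/2$. The last inequality in Eq.~\eqref{eq:segment} then shows that a step meeting a strip lowers the cost by at least $t^2/4$, where $t$ is its length in the $u$ coordinate. Summing over these steps gives $\sum t^2\le8a$ and $\sum t\ge J/2$. By the Cauchy-Schwarz inequality there are at least $J^2/(32a)\ge3J^2$ of them. \qed
\end{pf}

The theorem allows the approximations to be chosen with full knowledge of the problem. In this it differs from the $\Omega(\epsilon^{-2})$ bound on projections in \cite{HMT}, which concerns a convex set of high dimension that is known only through an oracle.

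\section{Approaches to exploit third-order terms}
\label{sec:approaches}
For a convex function, a sufficiently regularized Taylor cubic is itself convex \cite{Nesterov21}. For a non-convex function, the expansion can be convexified by sum-of-squares techniques \cite{ACZ}. The global bound obtained in this way is $O(\epsilon^{-2})$ \cite{ZC}. A local minimum of a cubic can also be found by semidefinite programming \cite{AZ}, and a globally convergent method built on this fact is given in \cite{Cai}.

Hinder \cite{Hinder} runs a cutting plane method until it either succeeds or exposes negative curvature, following the ``convex until proven guilty'' principle of \cite{CDHS17}. The next section follows that principle too. The escape moves in \cite{Hinder} may jump over points of higher cost, however, so they need not satisfy Eq.~\eqref{eq:segment}.

The approximation of \cite{VR} keeps the positive part of the Hessian and bounds the mixed cubic terms by multiples of $\lvert\delta x_i\rvert^3$, where $\delta x$ is the step. It cannot attain the exponent $4/3$, even without constraints. Consider
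\[
f_0=-\sin(3\epsilon x_1)+(1-\cos x_2)(2+\sin x_1)+(1-\cos x_3)(2+\cos x_1),
\]
started at the origin, with any truncation order of three or more. On the $x_1$ axis the Hessian is diagonal, so the approximation is separable apart from a radial regularization, and the iterates stay on the axis. The mixed cubic terms contribute $\frac12(\lvert\cos x_1\rvert+\lvert\sin x_1\rvert)\lvert\delta x_1\rvert^3$, which limits each step to $\sqrt{2\epsilon}$. A distance $1/(3\epsilon)$ must be covered, and this takes at least $\epsilon^{-3/2}/5$ iterations.

\section{Swept inner-convex approximations}
\label{sec:swept}
The construction is given for a normalized function. Let $\phi$ be of class $\mathcal{C}^4$ on $\mathcal{B}_2\subset\mathbb{R}^n$, with
\begin{equation}
\phi(0)=0,\qquad \norm{D^4\phi}\le1\quad\text{on }\mathcal{B}_2.
\label{eq:normalized}
\end{equation}
Let $g$, $\bm H$ and $\bm T$ be its first three derivatives at the origin, and set
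\[
K=3+\norm{g}+2\norm{\bm H}_F+2\norm{\bm T}_F.
\]
For a vector $d$ and a number $\sigma>0$, define
\begin{equation}
\phi_{\mathrm{cvx}}(s)=\min_{0\le t\le1}\left\{g^T(s-td)+2K^2\norm{s-td}^2-\sigma t\right\}.
\label{eq:swept}
\end{equation}
The expression in braces is jointly convex in $(s,t)$, so $\phi_{\mathrm{cvx}}$ is convex. Its unique minimizer is
\begin{equation}
s^+=d-\frac{g}{4K^2}.
\label{eq:splus}
\end{equation}
The convex program is thus solved in closed form, and the computational effort goes into choosing $d$.

\begin{thm}\label{th:step}
Let $\phi$ satisfy Eq.~\eqref{eq:normalized} and let $\norm{g}>3$. From $g$, $\bm H$ and $\bm T$, in $O(n^3\log K)$ operations, one can compute $d$ and $\sigma$ for which $\phi_{\mathrm{cvx}}$ is an inner-convex approximation of $\phi$ on $\mathcal{B}_2$ around the origin. Its minimizer satisfies $\norm{s^+}\le3/2$ and $\phi(s^+)\le-1/(7K^2)$. The computation also certifies one of the following:
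\begin{equation}
\text{(a)}\quad\phi(s^+)\le-\tfrac17,\qquad\qquad\text{(b)}\quad\norm{\nabla\phi(s^+)}\le3.
\label{eq:alternative}
\end{equation}
\end{thm}

The proof works with the shifted Taylor cubic
\begin{equation}
\psi(s)=g^Ts+\tfrac12s^T\bm Hs+\tfrac16\bm T[s,s,s]+\tfrac12\norm{s}^2 .
\end{equation}
On $\mathcal{B}_2$ the norms of $\nabla\psi$, $\nabla^2\psi$ and $\nabla^2\phi$ are at most $K$. On $\mathcal{B}_1$, Taylor's theorem gives
\begin{equation}
\phi(s)\le\psi(s)-\tfrac{11}{24}\norm{s}^2,\qquad\norm{\nabla\phi(s)-\nabla\psi(s)}\le\tfrac76 .
\label{eq:taylor}
\end{equation}
Call $y\in\mathcal{B}_1$ a \emph{target} if $\norm{y}=1$ or $\norm{\nabla\psi(y)}\le1$.

Two propositions are needed. The first finds a path to a target along which $\psi$ barely rises above zero. The second replaces the path by a segment.

\begin{prop}\label{pr:path}
Let $0<\eta\le1/K$. In $O(n^3\log(K/\eta))$ operations one can find a polygonal path in $\mathcal{B}_1$, with $O(\log(K/\eta))$ edges, that joins the origin to a target and on which $\psi\le\eta$.
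\end{prop}

The routine below is a method of centers \cite{Renegar} for the function $-\log(\gamma-\psi)$. The step estimate is the one used for barriers of hyperbolic polynomials \cite{Guler}, but $\psi$ is not assumed to be hyperbolic. Instead we use the fact that a line blocked in both directions carries two real roots of a cubic, and hence only real roots.

\begin{pf}
Start from the point $y=0$ and the level $\gamma=\eta$. At each pass form
\[
m=\gamma-\psi(y),\qquad a=\nabla\psi(y),\qquad \bm B=\nabla^2\psi(y)+aa^T/m,
\]
and proceed as follows.
\begin{enumerate}[label=\arabic*.]
\item If $\norm{a}\le1$, stop.
\item Attempt a Cholesky factorization of $\bm B$. If $\bm B\succ0$, set $u=-\bm B^{-1}a$ and $\kappa=(a^T\bm B^{-1}a/m)^{1/2}$. Otherwise the first nonpositive pivot yields $u\ne0$ with $u^T\bm Bu\le0$.
\item If $\bm B\succ0$ and $\kappa\le1/2$, replace $\gamma$ by $\gamma-m/2$ and end the pass. Such a pass is called \emph{centered}.
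\item Otherwise let $\chi(t)=(\gamma-\psi(y+tu))/m$. If $\chi$ has no zero on one of the half-lines $t>0$ and $t<0$, follow that half-line to the unit sphere and stop.
\item Otherwise move to $y+u/(4\kappa)$, stopping if the unit sphere is met.
\end{enumerate}

\emph{Moves.} In step 5 the polynomial $\chi$ has degree at most three, has two distinct real zeros, and satisfies $\chi(0)=1$. Hence $\chi(t)=\prod_{i=1}^3(1-\theta_it)$ with real $\theta_i$, not all zero. Differentiating $-\log\chi$ at zero gives
\[
\sum\theta_i=a^Tu/m,\qquad \sum\theta_i^2=u^T\bm Bu/m .
\]
In particular $u^T\bm Bu>0$, so $\bm B\succ0$ and $\kappa>1/2$. The two sums then equal $-\kappa^2$ and $\kappa^2$.

For $0\le t\le1/(4\kappa)$ we have $\lvert\theta_it\rvert\le1/4$, so $\chi$ stays positive. Using $\log(1-\xi)\ge-\xi-\frac23\xi^2$ for $\lvert\xi\rvert\le1/4$,
\[
\log\chi\Big(\frac1{4\kappa}\Big)\ge\frac\kappa4-\frac1{24}\ge\frac1{12}.
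\]
A completed move therefore multiplies $m$ by at least $e^{1/12}$. It also follows that $m$ stays positive and that $\psi\le\eta$ on the entire path.

\emph{Centered passes.} At a centered pass the Cauchy-Schwarz inequality gives $aa^T/m\preceq\kappa^2\bm B$. Hence $\nabla^2\psi(y)\succeq\frac34\bm B\succ0$, and
\[
1<\norm{a}^2\le\norm{\bm B}\kappa^2m\le Km/3 .
\]
Thus $m$ still exceeds $\eta$ after it is halved. As $\lvert\psi\rvert\le K$ on $\mathcal{B}_1$, we have $\eta\le m\le2K$ at all times.

Let $(y,m)$ and $(y',m')$ be the values at the start of two consecutive centered passes, and put $v=y'-y$. Since $\psi$ is a cubic,
\begin{align*}
\psi(y')-\psi(y)&=a^Tv+\tfrac13v^T\nabla^2\psi(y)v+\tfrac16v^T\nabla^2\psi(y')v\\
&\ge a^Tv+\tfrac14v^T\bm Bv\ \ge\ -\kappa^2m\ \ge\ -m/4 .
\end{align*}
Therefore $m'=m/2+\psi(y)-\psi(y')\le3m/4$.

\emph{Count.} Put $\ell=\log(2K/\eta)$. There are at most $1+\ell/\log(4/3)$ centered passes. Between two consecutive ones there are at most $12\log(3/2)<5$ moves. Any uninterrupted run of completed moves, including the first and the last, has length at most $12\ell$. The routine therefore stops at a target after $O(\ell)$ passes, each of cost $O(n^3)$. \qed
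\end{pf}

\begin{prop}\label{pr:straight}
From the path of Proposition~\ref{pr:path}, in $O(n^3\log(K/\eta))$ further operations, one can find a target $y$ with $\psi(ty)\le3\eta$ for $0\le t\le1$.
\end{prop}

\begin{pf}
The function $\omega(y)=\max_{0\le t\le1}\psi(ty)$ is $K$-Lipschitz on $\mathcal{B}_1$, and it is evaluated in $O(n^3)$ operations. If $\omega\le3\eta$ at the end of the path, return that endpoint.

Otherwise bisect along the path, keeping one point with $\omega<2\eta$, initially the origin, and one with $\omega>3\eta$. Two such points are more than $\eta/K$ apart. After $O(\log(K/\eta))$ bisections a point $w$ with $2\eta\le\omega(w)\le3\eta$ is therefore found.

As $\psi(0)=0$ and $\psi(w)\le\eta$, the non-constant polynomial $t\mapsto\psi(tw)$ attains its maximum over $[0,1]$ at an interior point $t_0$. Its derivative has at most one other zero. Hence it is decreasing on $[t_0,\infty)$ or increasing on $(-\infty,t_0]$. In the first case $\psi(tw)\le3\eta$ for all $t\ge0$, and we return $w/\norm{w}$. In the second case $\psi(tw)\le0$ for all $t\le0$, and we return $-w/\norm{w}$. \qed
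\end{pf}

\begin{pf}[Theorem~\ref{th:step}]
Put $\beta=1/(16K)$ and $\eta=\beta^2/(6K)$. Let $y$ be the target given by Proposition~\ref{pr:straight}, and put $\rho=\norm{y}$. Since $\norm{\nabla\psi(0)}>3$, every target has $\rho\ge1/K$. Choose
\begin{equation}
d=y-\beta\rho\,\frac{g}{\norm{g}},\qquad\sigma=\beta\rho .
\end{equation}

The function $\tau\mapsto\psi(\tau y/\rho)/\tau$ is $(K/2)$-Lipschitz on $(0,\rho]$. On $[\beta/K,\rho]$ it is at most $3\eta K/\beta=\beta/2$, so it is at most $\beta$ on all of $(0,\rho]$. With Eq.~\eqref{eq:taylor},
\begin{equation}
\phi(ty)\le\beta\rho t-\tfrac{11}{24}\rho^2t^2,\qquad 0\le t\le1.
\label{eq:onsegment}
\end{equation}

Fix $s\in\mathcal{B}_2$ and $t\in[0,1]$. Put $v=s-td$ and $w=s-ty=v-\beta\rho t\,g/\norm{g}$. The bound on $\nabla^2\phi$ gives
\[
\phi(s)\le\phi(ty)+g^Tw+K\rho t\norm{w}+\tfrac K2\norm{w}^2 .
\]
Using $\norm{g}\ge2$ and $K\ge3$, the last three terms satisfy
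\begin{align*}
g^Tw&\le g^Tv-2\beta\rho t,\\
K\rho t\norm{w}&\le\left(\tfrac1{16}+\tfrac14\right)\rho^2t^2+K^2\norm{v}^2,\\
\tfrac K2\norm{w}^2&\le\tfrac1{768}\rho^2t^2+K\norm{v}^2 .
\end{align*}
Adding Eq.~\eqref{eq:onsegment}, and noting that $\frac{11}{24}-\frac5{16}-\frac1{768}>\frac17$,
\begin{equation}
\phi(s)\le g^Tv+2K^2\norm{v}^2-\sigma t-\tfrac17\rho^2t^2 .
\label{eq:key}
\end{equation}
Hence $\phi(s)\le\phi_{\mathrm{cvx}}(s)\le g^Ts+2K^2\norm{s}^2$ on $\mathcal{B}_2$. The outer functions agree to first order at the origin, so all three conditions in Eq.~\eqref{eq:inner} hold.

By Eq.~\eqref{eq:splus}, $\norm{s^+-y}\le5/(16K)$, and so $\norm{s^+}\le3/2$. Equation~\eqref{eq:key} with $s=s^+$ and $t=1$ gives $\phi(s^+)\le-\rho^2/7\le-1/(7K^2)$. If $\rho=1$, this is case (a). Otherwise $\norm{\nabla\psi(y)}\le1$, and Eq.~\eqref{eq:taylor} gives $\norm{\nabla\phi(s^+)}\le1+\frac76+\frac5{16}<3$, which is case (b). \qed
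\end{pf}

\subsection{Problems with only linear equality constraints}
Linear equalities are eliminated by taking orthonormal coordinates on the admissible set. The following statement refers to the cost in those coordinates.

\begin{cor}\label{cor:linear}
Let $p=0$ and let $h$ be affine. Suppose that $f_0$ is of class $\mathcal{C}^4$, is bounded below, and has $\norm{D^4f_0}\le L$. For each $\epsilon>0$ there is an inner-convex SCP that reaches an $\epsilon$-KKT point in at most
\[
1+31L^{1/3}\Delta\,\epsilon^{-4/3}
\]
iterations. Iteration $k$ evaluates the first three derivatives once and takes $O(n^3\log(nkK_0))$ operations, where $K_0$ is the value of $K$ at the initial guess.
\end{cor}

\begin{pf}
Put $r=(\epsilon/(3L))^{1/3}$. At the iterate $x$, let
\[
\phi(s)=\frac{f_0(x+rs)-f_0(x)}{Lr^4}.
\]
Then $\norm{\nabla\phi(s)}\le3$ means that $x+rs$ is an $\epsilon$-KKT point. Stop if $\norm{g}\le3$. Otherwise use the approximation
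\[
\phi_{\mathrm{cvx}}(s)+512K\max\left\{0,\norm{s}-\tfrac32\right\}^4 ,
\]
whose unique minimizer is still $s^+$. For $\norm{s}\ge2$ the added term is at least $2K\norm{s}^4$, while $\phi_{\mathrm{cvx}}\ge-1$ and $\phi(s)\le K\norm{s}^4$. So Eq.~\eqref{eq:inner} now holds on the whole space.

Case (b) ends the procedure, and case (a) lowers the cost by at least $Lr^4/7$. The iteration bound follows from $7\cdot3^{4/3}<31$. After $k$ steps the iterate is within $2rk$ of $x_{(0)}$. By Taylor's theorem, $K$ is then $O(n^{3/2}k^3K_0)$. \qed
\end{pf}

Carmon, Duchi, Hinder and Sidford \cite{CDHS20} proved that, in sufficiently high dimension, any algorithm that accesses such a cost through its values and derivatives needs $\Omega(L^{1/3}\Delta\epsilon^{-4/3})$ evaluations in the worst case. The count in Corollary~\ref{cor:linear} is therefore optimal, up to a constant, among dimension-independent bounds for such algorithms.

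\section{SCP in constraint-adapted coordinates}
\label{sec:main}
Two changes are made to get around Theorem~\ref{th:lower}. First, the cost is replaced by the upper bound
\begin{equation}
\Phi(x)=f_0(x)+\mu\sum_{i=1}^p b\left(-f_i(x)\right),\qquad b(z)=\log(1+1/z),
\end{equation}
with a weight $\mu$ of order $\epsilon^{4/3}$. The function $b$ is positive, $b'(z)=-1/(z(1+z))$, and $\lvert b^{(j)}(z)\rvert\le(j-1)!\,z^{-j}$ for $j\ge1$.

Second, the convex program is posed in coordinates in which the nearly active constraints are affine. Both ingredients are classical. Corrections that return a step to the constraints appear in feasible and manifold methods \cite{WT,ABBC}, and scaling by the slacks appears in interior methods for non-convex costs \cite{Ye,HLY}.

\begin{thm}\label{th:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:licq} hold and let $x_{(0)}$ be strictly admissible. There are constants $M=M(L,\delta)$ and $\epsilon_0=\epsilon_0(L,\delta,p)>0$ such that, for $0<\epsilon\le\epsilon_0$, the procedure defined below has the following properties.
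\begin{enumerate}[label=(\roman*)]
\item Every iterate is strictly admissible, and $\Phi$ decreases at every step.
\item An $\epsilon$-KKT point is returned after at most
\begin{equation}
k_{\max}=1+87M^{1/3}\Delta\,\epsilon^{-4/3}+800\sum_{i=1}^p\log\Big(1+\frac1{\lvert f_i(x_{(0)})\rvert}\Big)
\label{eq:kmax}
\end{equation}
iterations. Its multipliers satisfy $\nu_iz_i\le2\mu=O(\epsilon^{4/3})$.
\item An iteration uses one evaluation of $F$ and its first three derivatives, $O(N^4+N^3\log(N/\epsilon))$ operations, and one exact solution of a system of $n$ equations whose Jacobian is within $1/2$ of the identity.
\item If $h$ is affine, that exact solution can be replaced by $O(\log(Nk_{\max}/\epsilon))$ Newton steps without affecting (i) and (ii). Each takes one evaluation of the constraints and their Jacobian, and $O(N^3)$ operations.
\end{enumerate}
The implied constants depend only on $L$ and $\delta$.
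\end{thm}

The procedure and the proof rest on three propositions. Fix a strictly admissible point $x$ with slacks $z_i$. Put $I=I(x)$, $c=\left((f_i)_{i\in I},h\right)$, $\bm A=Dc(x)$ and $a_i=\nabla f_i(x)$. With $\bm A^\dagger$ the pseudoinverse of $\bm A$, define
\begin{equation}
\Theta(\xi)=\xi+\bm A^\dagger\left(c(x+\xi)-c(x)-\bm A\xi\right),\qquad\norm{\xi}\le R=\frac{\delta^2}{2L}.
\end{equation}
If $c$ has no components, $\Theta$ is the identity.

\begin{prop}\label{pr:chart}
On $\mathcal{B}_R$ we have $\norm{D\Theta-\bm I}\le1/2$. For $\norm{w}<R/2$ the equation $\Theta(\xi)=w$ has a unique solution $\xi(w)$ in $\mathcal{B}_R$, and $\norm{\xi(w)}\le2\norm{w}$. The map $X(w)=x+\xi(w)$ satisfies
\begin{equation}
c(X(w))=c(x)+\bm Aw,\qquad -f_i(X(w))\ge z_i/2\ge\delta/2\quad\text{for } i\notin I.
\label{eq:flat}
\end{equation}
If $\mu\sqrt{p+1}\le1$, then the first four derivatives of
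\[
S=\Psi\circ X,\qquad\text{where }\Psi=f_0+\mu\sum_{i\notin I}b(-f_i),
\]
are bounded in norm by a constant $M=M(L,\delta)\ge1$.
\end{prop}

\begin{pf}
Assumption~\ref{as:licq} gives $\norm{\bm A^\dagger}\le1/\delta$, so $\norm{D\Theta-\bm I}\le LR/\delta\le1/2$. The map $\xi\mapsto\xi+w-\Theta(\xi)$ is then a contraction of $\mathcal{B}_R$, which gives the solution and its bound.

As $\bm A\bm A^\dagger=\bm I$, we have $\bm A\Theta(\xi)=c(x+\xi)-c(x)$. This is the first part of Eq.~\eqref{eq:flat}. The second holds because $f_i$ changes by at most $LR\le\delta/2$.

By the inverse function theorem $X$ is of class $\mathcal{C}^4$. Differentiate $\Theta(\xi(w))=w$ four times, using $\norm{(D\Theta)^{-1}}\le2$ and $\norm{D^j\Theta}\le L/\delta$ for $j=2,3,4$. This bounds the derivatives of $X$ in terms of $L/\delta$.

Finally, $\Psi=G\circ F$ with $G(y)=y_0+\mu\sum_{i\notin I}b(-y_i)$. At the points concerned, $\norm{DG}\le1+2\mu\sqrt p/\delta$ and $\norm{D^jG}\le6\mu(2/\delta)^j$ for $j=2,3,4$. The chain rule gives $M$. \qed
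\end{pf}

The parameters are now fixed as
\begin{equation}
r=\Big(\frac{\epsilon}{10M}\Big)^{1/3},\qquad\Lambda=2Mr^4=\frac{r\epsilon}5,\qquad\mu=100\Lambda .
\end{equation}
The threshold $\epsilon_0$ is chosen so that $r\le\delta^2/(40L)$ and $\epsilon\sqrt{p+1}\le1/2$. Then $2\mu\le\epsilon$, and Proposition~\ref{pr:chart} applies.

On the subspace $\mathcal{T}=\ker Dh(x)$ consider the inner product
\begin{equation}
\langle w,w'\rangle_x=\frac{w^Tw'}{r^2}+100\sum_{i\in I}\frac{(a_i^Tw)(a_i^Tw')}{z_i^2}.
\label{eq:metric}
\end{equation}
Let the columns of $\bm W$ be a basis of $\mathcal{T}$ that is orthonormal for this inner product, and define
\begin{equation}
\phi(s)=\frac{\Phi(X(\bm Ws))-\Phi(x)}{\Lambda}.
\label{eq:phi}
\end{equation}

\begin{prop}\label{pr:admissible}
For every $s\in\mathcal{B}_2$ the point $X(\bm Ws)$ is strictly admissible. Its slacks $z_i^+$ lie in $[0.8z_i,1.2z_i]$ for $i\in I$. The function $\phi$ satisfies Eq.~\eqref{eq:normalized}, and $\log K=O(\log(N/\epsilon))$.
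\end{prop}

\begin{pf}
For $w=\bm Ws$, Eq.~\eqref{eq:metric} gives
\begin{equation}
\norm{w}\le r\norm{s},\qquad\sum_{i\in I}\left(a_i^Tw/z_i\right)^2\le\norm{s}^2/100 .
\label{eq:scaled}
\end{equation}
In particular $\norm{w}\le2r<R/2$. By Eq.~\eqref{eq:flat}, $h(X(w))=0$ and $z_i^+=z_i-a_i^Tw$ for $i\in I$. The claims on admissibility and on the slacks follow. Moreover
\begin{equation}
\Phi(X(w))=S(w)+\mu\sum_{i\in I}b(z_i-a_i^Tw).
\label{eq:split}
\end{equation}
With Eq.~\eqref{eq:scaled}, this gives
\[
\norm{D^4\phi}\le\frac{Mr^4}{\Lambda}+\frac{\mu}{\Lambda}\cdot\frac{6\cdot10^{-4}}{0.8^4}<0.5+0.15<1 .
\]
In the same way, the first three derivatives of $\phi$ at the origin have norm at most $r^{-3}/2+10\sqrt p$. Their Frobenius norms are at most $n^{3/2}$ times larger, which bounds $K$. \qed
\end{pf}

\begin{prop}\label{pr:kkt}
If $s\in\mathcal{B}_2$ and $\norm{\nabla\phi(s)}\le3$, then at $X(\bm Ws)$ there are multipliers $\nu\ge0$ and $\lambda$ for which the gradient residual in Eq.~\eqref{eq:kkt} is at most $0.9\epsilon$ and $\nu_iz_i^+\le1.36\mu$ for all $i$.
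\end{prop}

\begin{pf}
Let $w=\bm Ws$ and $\bar w=\Lambda\bm W\nabla\phi(s)$. Then $\langle\bar w,\bar w\rangle_x\le9\Lambda^2$, and $\nabla(\Phi\circ X)(w)^Tw'=\langle\bar w,w'\rangle_x$ for all $w'\in\mathcal{T}$. Hence, for some $\lambda$,
\begin{equation}
\nabla(\Phi\circ X)(w)=e_0+\sum_{i\in I}\frac{e_i}{z_i}a_i-Dh(x)^T\lambda,
\label{eq:decomp}
\end{equation}
where $e_0=\bar w/r^2$ and $e_i=100a_i^T\bar w/z_i$. These satisfy $\norm{e_0}\le3\Lambda/r=0.6\epsilon$ and $\lvert e_i\rvert\le30\Lambda=0.3\mu$.

Put $e_i=0$ for the inequalities outside $I$, and define
\[
\nu_i=\frac{\mu}{z_i^+(1+z_i^+)}-\frac{e_i}{z_i}.
\]
For $i\in I$ we have $z_i^+\le1.2z_i\le1.2$. The first term is then at least $\mu/(2.64z_i)$, which exceeds $0.3\mu/z_i$. Thus all the $\nu_i$ are positive, and $\nu_iz_i^+\le\mu+0.36\mu$.

Let $\mathcal{L}=f_0+\sum\nu_if_i+\lambda^Th$, with these multipliers held fixed. By Eq.~\eqref{eq:flat}, $\nabla(f_i\circ X)=a_i$ for $i\in I$, and $D(h\circ X)=Dh(x)$. Equation~\eqref{eq:decomp} therefore says that $\nabla(\mathcal{L}\circ X)(w)=e_0$. It follows that $\nabla\mathcal{L}(X(w))=D\Theta(\xi(w))^Te_0$, whose norm is at most $1.5\cdot0.6\epsilon$. \qed
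\end{pf}

The procedure can now be stated. At iteration $k$, form the Taylor data of the function $\phi$ in Eq.~\eqref{eq:phi} at $x=x_{(k-1)}$. If $\norm{g}\le3$, return $x_{(k-1)}$. Otherwise construct the approximation of Theorem~\ref{th:step} and solve the following problem.

\textbf{Problem $P_{\mathrm{cvx}}^{(k)}$. Convex approximation in the coordinates adapted to $x_{(k-1)}$}
\begin{align*}
\text{minimize: } & \phi_{\mathrm{cvx}}(s)\\
\text{subject to: } & \norm{s}\le2 \tag{$P_{\mathrm{cvx}}^{(k)}$}
\end{align*}
Its solution is $s^+$, and the next iterate is $x_{(k)}=X(\bm Ws^+)$. The procedure continues in case (a) of Eq.~\eqref{eq:alternative}, and returns $x_{(k)}$ in case (b).

\begin{pf}[Theorem~\ref{th:main}]
Proposition~\ref{pr:admissible} and Theorem~\ref{th:step} give (i).

By Proposition~\ref{pr:kkt}, the returned point is an $\epsilon$-KKT point with $\nu_iz_i\le2\mu$. Every iteration but the last lowers $\Phi$ by at least $\Lambda/7$. Only a decrease of $\Lambda/8$ is used here, to leave room for (iv). Since $\Phi\ge f_0$, the number of iterations is at most
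\[
1+\frac{8}{\Lambda}\Big(\Delta+\mu\sum_{i=1}^pb\left(-f_i(x_{(0)})\right)\Big)\le k_{\max},
\]
where $4\cdot10^{4/3}<87$ was used. This proves (ii).

For (iii), differentiate $S(\Theta(\xi))=\Psi(x+\xi)$ at $\xi=0$. This gives $DS=D\Psi$ and
\begin{align*}
D^2S[w,w]&=D^2\Psi[w,w]-DS\left[D^2\Theta[w,w]\right],\\
D^3S[w,w,w]&=D^3\Psi[w,w,w]-3D^2S\left[w,D^2\Theta[w,w]\right]-DS\left[D^3\Theta[w,w,w]\right],
\end{align*}
where $D^j\Theta=\bm A^\dagger D^jc$ for $j=2,3$. If the row vector $DS\,\bm A^\dagger$ is formed first, these tensors take $O(N^4)$ operations. So do the barrier terms of Eq.~\eqref{eq:split} and the change of basis by $\bm W$. Theorem~\ref{th:step} adds $O(n^3\log K)$ operations. The system to be solved is $\Theta(\xi)=\bm Ws^+$.

For (iv), apply Newton's method to that system from $\xi=0$. Its errors obey $\varepsilon_{j+1}\le(L/\delta)\varepsilon_j^2$, and the initial error is at most $4r\le\delta/(10L)$. The Newton iterates thus stay in $\mathcal{B}_{8r}\subset\mathcal{B}_R$, and $\varepsilon_j\le10^{-2^j}$. For affine $h$ we have $Dh\,\Theta(\xi)=Dh\,\xi$, so every Newton iterate satisfies the equalities exactly.

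Let $\zeta=\min\{1,z_1,\ldots,z_p\}$, and stop once the error bound is at most
\[
\tau=\frac{\zeta\Lambda}{280LK^2}.
\]
The slacks at the exact point are at least $\zeta/2$. They change by at most $L\tau\le\zeta/280$, so the computed point is strictly admissible.

Between the two points, $\norm{\nabla\Phi}\le L(1+4\mu\sqrt p/\zeta)\le5L/\zeta$. Hence $\Phi$ changes by at most $\Lambda/(56K^2)$. By Theorem~\ref{th:step} the step still lowers $\Phi$, and in case (a) it lowers it by at least $\Lambda/8$.

In case (b), keep the multipliers of Proposition~\ref{pr:kkt}, which satisfy $\nu_i\le3\mu/\zeta$. The gradient residual grows by at most $L\tau(1+\norm{\nu})\le\Lambda/56\le\epsilon/10$. Each complementarity product stays below $2\mu$. So (i) and (ii) remain true.

Finally, the descent of $\Phi$ gives $\mu b(z_i)\le\Phi(x_{(0)})-\inf_{\mathcal{D}_P}f_0$, and hence $\log(1/\zeta)\le k_{\max}$. The number of Newton steps is $O(\log\log(1/\tau))=O(\log(Nk_{\max}/\epsilon))$. \qed
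\end{pf}

Two remarks complete the result. First, the numbers of variables and constraints enter the leading term of Eq.~\eqref{eq:kmax} only through $L$ and $\delta$, and a nearly active initial guess is penalized only logarithmically. Second, when $p=0$ the function $\Phi$ is the cost itself. When $p>0$ the cost may rise between iterations, but it stays below the decreasing bound $\Phi$, which starts within $O(\epsilon^{4/3})$ of it for a fixed initial guess.

\section{Application to a trajectory optimization problem}
\label{sec:application}
Consider the aerial vehicle problem of \cite{VR}. The variables are the accelerations at the nodes, and the terminal conditions are linear equalities. Each node carries a thrust bound, made non-convex by drag, and a quartic keep-out constraint. The thrust bounds make the admissible set compact.

The norms in the drag and in the cost are not smooth at zero. Theorem~\ref{th:main} therefore concerns the version in which they are replaced by $(\norm{\cdot}^2+\varsigma^2)^{1/2}$, for a fixed $\varsigma>0$, and the thrust bound is squared. Assumption~\ref{as:licq} then holds for almost every choice of safety margins, by a standard genericity argument \cite{SR}.

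\begin{prop}
Let the $f_i$ be of class $\mathcal{C}^\infty$, let $h$ be affine with independent rows, and let $\mathcal{D}_P$ be compact. For almost every $\vartheta\in[0,\infty)^p$, the problem with the constraints $f_i+\vartheta_i\le0$ meets Assumptions~\ref{as:smooth} and~\ref{as:licq} for some $L$ and $\delta$.
\end{prop}

\begin{pf}
By Sard's theorem, for almost every $\vartheta$ and every index set $I$, the vector $(-\vartheta_i)_{i\in I}$ is a regular value of $(f_i)_{i\in I}$ on $\{h=0\}$. The gradients of the active constraints are then independent at every admissible point.

Suppose that Assumption~\ref{as:licq} failed for a sequence $\delta\to0$. A subsequence of the offending points would converge and would share one index set. Those constraints would be active at the limit, with dependent gradients, which is a contradiction. Compactness gives $L$ and the lower bound on the cost. \qed
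\end{pf}

The constants obtained in this way depend on the margins, the smoothing and the mesh. No claim is made about their size, and the procedure has not been tested numerically.

\section{Concluding remarks}
In its classical form, the inner-convex SCP can need $\Omega(\epsilon^{-2})$ iterations in the presence of one non-convex constraint, whatever Taylor order is used. With a barrier and constraint-adapted coordinates, third-order terms reduce the count to $O(\epsilon^{-4/3})$ and every iterate remains admissible. This holds from a strictly admissible initial guess, for problems with a cost bounded below, four bounded derivatives and uniformly independent constraints. The third-order model is handled by a logarithmic number of Cholesky factorizations, with no semidefinite program.

The procedure uses the constants $L$ and $\delta$, and its work is bounded in real arithmetic. An adaptive version and a finite-precision analysis are the natural next steps toward onboard use.

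\end{document}
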